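# A threshold at order one half for locally controllable Caputo optimal control problems with smooth nonconvex state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when the maximum principle for Caputo problems with running state constraints holds in normal form, and when the value function is Lipschitz. The system is autonomous, has order $\alpha\in(0,1)$, and is locally controllable in the sense that zero is interior to the convex hull of its velocities. The initial state is fixed and strictly feasible, and the terminal state is free. The constraints are of class $C^{1,s-1}$, $1<s\le2$, satisfy the Mangasarian–Fromovitz condition, and need not be convex. For $\alpha s<1$, we construct a planar problem in which every multiplier of every optimal control is abnormal and the value function is no better than $\alpha$-Hölder. For $\alpha s=1$, the same loss of regularity occurs in dimension three with a Lipschitz terminal cost. Both bounds are matched. With Lipschitz dynamics and costs, the value function is always locally $\alpha$-Hölder, and it is locally Lipschitz if $\alpha s>1$. In the latter case, for continuously differentiable data, every optimal control has a normal multiplier. For smooth constraints the threshold is therefore $\alpha=1/2$. Normality on the line $\alpha s=1$ is left open.

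**Keywords:** fractional optimal control; running state constraints; abnormal multipliers; value function; exact penalization

**Mathematics Subject Classification:** 26A33, 34A08, 49K15, 49K40

## 1. Introduction

Caputo differential equations describe systems whose present state depends on the whole history of the control. Maximum principles for such systems were obtained in [2] under terminal constraints, and in [3] for singular Volterra equations. Optimality conditions and a penalty method for a constrained fractional problem were studied in [5]. Moon [1] proved a maximum principle with both terminal and running state constraints; see [4] for Volterra equations. The nontriviality condition in [1, Theorem 5.1] allows the cost multiplier $\lambda$ to vanish. In this abnormal case the cost drops out of the necessary conditions, so it is natural to ask when the theorem can be improved to give $\lambda=1$.

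For ordinary differential equations with a free terminal state, the answer is well understood. Under an inward pointing condition of the type introduced by Soner [6], a trajectory that violates the constraint by $\varepsilon$ lies within $O(\varepsilon)$ of a feasible one. Such estimates give normal multipliers and Lipschitz value functions [7, 8]; see also [9]. The uniform estimate in [8] needs neither convexity nor a curvature bound for the constraint set. Counterexamples involving several constraints are given in [10], and infinite-dimensional versions in [11].

In this paper, we show that the fractional answer is different, even for systems that can move in every direction. We consider autonomous systems with a strictly feasible initial state, a free terminal state, and qualified constraints of class $C^{1,s-1}$. The precise hypotheses are in Section 3.

Our first result consists of two lower bounds (Theorem 5.1). Both use the system ${}^CD^\alpha X=u$, a box of controls, and one obstacle. They show that the value function need not be better than $\alpha$-Hölder when $\alpha s\le1$, and that all multipliers may be abnormal when $\alpha s<1$. For $\alpha<1/2$ the obstacle can be a parabola and the cost linear. Under the $C^1$ regularity assumed for the constraints in [1], normality can fail for every $\alpha\in(0,1)$.

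Our second result gives the matching positive statements for nonlinear systems and any finite number of constraints (Theorem 5.2). Thus the best Hölder exponent valid throughout the class is exactly $1$ for $\alpha s>1$ and exactly $\alpha$ for $\alpha s\le1$. The obstruction disappears at every order if there is no terminal cost. It also disappears for ${}^CD^\alpha X=u$ with controls in a Euclidean ball and one $C^{1,1}$ constraint. To our knowledge, neither this threshold nor these positive results for nonconvex constraints have appeared before.

The proof slows a trajectory down to free some control effort, and then speeds up its control near the final time to recover the endpoint. The main observation is that speeding up the control replaces the state by a convex combination of its earlier values (Lemma 4.1). The idea of delaying a trajectory to make room for an inward push is classical [6, 8], as is the passage from exact penalization to normality [12]. The kernel in (4.3) is the known overshoot density of a stable subordinator [13]; see [14] for related representations of Caputo-stationary functions.

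Section 2 collects preliminaries, Section 3 formulates the problem, and Section 4 proves the averaging formula. The results are stated in Section 5. Section 6 contains the examples, Section 7 proves the positive theorem, and Section 8 concludes. Two routine lemmas are proved in the Appendix.

## 2. Preliminaries on fractional calculus

Fix $\alpha\in(0,1)$ and $T>0$, and write
$$I^\alpha[g](t)=\frac1{\Gamma(\alpha)}\int_0^t(t-r)^{\alpha-1}g(r)\,dr .$$
For bounded measurable $g$, the Caputo equation ${}^CD^\alpha X=g$, $X(0)=x$, means $X=x+I^\alpha[g]$. We extend trajectories by $X(t)=x$ for $t<0$. The following facts are standard.

**(F.1)** We have $|I^\alpha[g](t)-I^\alpha[g](t')|\le 2\|g\|_\infty|t-t'|^\alpha/\Gamma(1+\alpha)$. Hence weak-$*$ convergence $g_k\to g$ in $L^\infty$ implies uniform convergence $I^\alpha[g_k]\to I^\alpha[g]$.

**(F.2)** If $z\ge0$ is bounded and measurable, and $z\le a+LI^\alpha[z]$ with constants $a,L\ge0$, then $z\le aE_\alpha(LT^\alpha)$. Here $E_\alpha$ is the Mittag-Leffler function [15, Corollary 2].

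**(F.3)** We have $I^\alpha I^{1-\alpha}=I^{1-\alpha}I^\alpha=I^1$. Hence $I^\alpha$ is injective, and every absolutely continuous $y$ satisfies $y=y(0)+I^\alpha[I^{1-\alpha}[y']]$.

**(F.4)** If $X=x+I^\alpha[g]$ and $\zeta>0$, then $X(\zeta\,\cdot)=x+I^\alpha[\zeta^\alpha g(\zeta\,\cdot)]$.

A Caputo equation whose right side is bounded, measurable in time and uniformly Lipschitz in the state has a unique solution, by the contraction principle.

## 3. State-constrained fractional optimal control problem

Let $\beta\ge1$ and $\omega(t)=(T-t)^{\beta-1}/\Gamma(\beta)$. For measurable $u:[0,T]\to U$, consider
$${}^CD^\alpha X=f(X,u),\qquad X(0)=x\in\mathbb R^n,$$
with the cost
$$J(x,u)=\int_0^T\omega(t)\,l(t,X(t),u(t))\,dt+m(X(T)).$$
Problem **(P)** is to minimize $J(x,u)$ subject to
$$G_i(X(t))\le0,\qquad t\in[0,T],\quad i=1,\dots,q.$$
Its infimum is denoted by $V(x)$. Put
$$G=\max_iG_i,\qquad \Omega=\{G<0\},\qquad \Delta(x,u)=\max_{t\in[0,T]}\max\{G(X(t)),0\}.$$

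**Assumption 3.1.**

1. $U$ is a separable metric space. The map $f$ is bounded, continuous, and $L$-Lipschitz in $x$. The map $l$ is bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $u$. The map $m$ is locally Lipschitz.
2. For every $x$, we have $0\in\operatorname{int}\operatorname{conv}f(x,U)$.
3. For a given $s\in(1,2]$, each $G_i$ is $C^1$ with locally $(s-1)$-Hölder gradient. Whenever $G(x)=0$, some vector $v$ satisfies $\nabla G_i(x)\cdot v<0$ for all $i$ with $G_i(x)=0$.

The next assumption is needed only for statements about multipliers.

**Assumption 3.2.** The derivatives $\partial_xf$, $\nabla_xl$ and $\nabla m$ exist and are continuous.

**Definition 3.1.** Let $(\bar X,\bar u)$ be feasible, and put $A(t)=\partial_xf(\bar X(t),\bar u(t))$. Let $\lambda\ge0$, and let $\theta_i$ be finite nonnegative measures on $[0,T]$ carried by $\{t:G_i(\bar X(t))=0\}$, with $(\lambda,\theta)\ne0$. Set
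$$d\mu=\lambda\omega\nabla_xl(t,\bar X,\bar u)\,dt+\lambda\nabla m(\bar X(T))\,\delta_T+\sum_i\nabla G_i(\bar X)\,d\theta_i ,$$
and let $p\in L^1$ solve
$$p(t)=\frac1{\Gamma(\alpha)}\int_{(t,T]}(r-t)^{\alpha-1}\big(A(r)^\top p(r)\,dr+d\mu(r)\big).\tag{3.1}$$
The pair $(\lambda,\theta)$ is a *multiplier* if, for almost every $t$, the point $\bar u(t)$ minimizes
$$H(t,u)=p(t)\cdot f(\bar X(t),u)+\lambda\omega(t)l(t,\bar X(t),u)$$
over $U$. It is *normal* if $\lambda>0$, and *abnormal* otherwise.

These are the conditions of [1, Theorem 5.1] for the endpoint set $\{x\}\times\mathbb R^n$, written in integral form. We require only $p\in L^1$, because $p$ is generally unbounded. Equation (3.1) has a unique such solution by the Neumann series. If $b\in L^\infty$ and $Z=I^\alpha[AZ+b]$, then multiplying (3.1) by $AZ+b$ and applying Fubini's theorem gives
$$\int_0^Tp\cdot b\,dt=\int_{[0,T]}Z\cdot d\mu .\tag{3.2}$$

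**Remark 3.1.** Assumption 3.1(2) cannot be replaced by the classical inward pointing condition. Take
$$f(x,u)=\Gamma(1+\alpha)(1,\,u-2x_1),\qquad |u|\le1,\qquad G(x)=-x_2-x_1^2 .$$
Then $\nabla G\cdot f(x,1)=-\Gamma(1+\alpha)$ everywhere. Nevertheless, every trajectory from $(0,1)$ satisfies
$$G(X(t))\ge-1-t^\alpha+\Big(\frac{2\Gamma(1+\alpha)^2}{\Gamma(1+2\alpha)}-1\Big)t^{2\alpha}.$$
The last coefficient decreases strictly in $\alpha$ and vanishes at $\alpha=1$, so it is positive. For large $T$ there is therefore no feasible control. Once $T$ is fixed, $f$ can be made bounded by a positive scalar factor that equals one on the reachable set.

## 4. A representation result for accelerated controls

For an ordinary equation, a change of time moves the state along the same curve. For a Caputo equation the curve itself changes. When the control is sped up, the change has the following form.

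**Lemma 4.1.** *Let $w\in L^\infty([0,S];\mathbb R^n)$ and $Z=x+I^\alpha[w]$. Let $t_1\in(0,S)$ and $\kappa\ge1$, and define*
$$\psi(t)=t+(\kappa-1)(t-t_1)_+,\qquad Y=x+I^\alpha[w\circ\psi].$$
*Then $Y=Z$ on $[0,t_1]$. For $\tau>0$ with $t_1+\kappa\tau\le S$,*
$$Y(t_1+\tau)=\kappa^{-\alpha}Z(t_1+\kappa\tau)+\int_0^\infty Z(t_1-\tau y)\,k_\kappa(y)\,dy,\tag{4.1}$$
*where*
$$k_\kappa(y)=\frac{\sin\pi\alpha}{\pi}\,\frac{(\kappa-1)\,y^{-\alpha}}{(1+y)(\kappa+y)}\ge0,\qquad\int_0^\infty k_\kappa(y)\,dy=1-\kappa^{-\alpha}.\tag{4.2}$$

*Proof.* Recall that $\int_0^\infty z^{-\alpha}(1+z)^{-1}dz=\pi/\sin\pi\alpha$. Partial fractions then give the integral in (4.2). For $a,b>0$, the substitution $z=(a+b)r/(a(b-r))$ gives
$$\frac{\sin\pi\alpha}\pi\int_0^b(b-r)^{\alpha-1}\frac{a^\alpha r^{-\alpha}}{a+r}\,dr=(a+b)^{\alpha-1}.$$
Define the contribution of the past by
$$R(a)=x+\frac1{\Gamma(\alpha)}\int_0^{t_1}(t_1+a-r)^{\alpha-1}w(r)\,dr .$$
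The last identity and Fubini's theorem yield
$$R(a)=\frac{\sin\pi\alpha}\pi\int_0^\infty Z(t_1-r)\frac{a^\alpha r^{-\alpha}}{a+r}\,dr.\tag{4.3}$$
Here the constant $x$ is reproduced because the kernel has total mass one.

Splitting the integral defining $Y$ at $t_1$, and rescaling its second part, we obtain
$$Y(t_1+\tau)=R(\tau)+\kappa^{-\alpha}\big(Z(t_1+\kappa\tau)-R(\kappa\tau)\big).$$
Insert (4.3) and put $r=\tau y$ to get (4.1). $\square$

## 5. Main results: The threshold $\alpha s=1$ for (P)

**Theorem 5.1 (Lower bounds).** *Let $\alpha\in(0,1)$ and $s\in(1,2]$. Take $T=1$, $f(x,u)=u$, $l=0$, and write $x=(z,x_n)$ with $z\in\mathbb R^{n-1}$. Let*
$$U=[-M,M]^{n-1}\times[-\Gamma(1+\alpha),\Gamma(1+\alpha)],\qquad G(x)=1-x_n-|z|^s ,$$
*where $M=M(\alpha,s)$ is sufficiently large.*

*(i) Suppose that $\alpha s<1$, $n=2$ and $m(x)=-x_1$. Then Assumptions 3.1 and 3.2 hold. For $b\in(1,2]$ and $\varepsilon\in(0,1/2]$,*
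$$V(-b,0)=0,\qquad V(-b,\varepsilon)\le-\varepsilon^\alpha .$$
*Optimal controls from $(-b,0)\in\Omega$ exist. For each of them, the multipliers are exactly the positive multiples of $(\lambda,\theta)=(0,\delta_1)$.*

*(ii) Suppose that $\alpha s=1$, $n=3$ and $m(x)=|z|$. Then Assumption 3.1 holds, and for $\varepsilon\in(0,1/2]$,*
$$V(2,0,0)=0,\qquad V(2,0,-\varepsilon)\ge\varepsilon^\alpha .$$

**Theorem 5.2 (Matching estimates and normality).** *Let Assumption 3.1 hold, and let $K\subset\Omega$ be compact.*

*(i) The function $V$ is finite on $K$. With $\gamma=\alpha$, there is a constant $C$ such that*
$$V(x)\le J(x,u)+C\Delta(x,u)^\gamma,\qquad|V(x)-V(x')|\le C|x-x'|^\gamma\tag{5.1}$$
*for all $x,x'\in K$ and all controls $u$.*

*(ii) The estimates (5.1) hold with $\gamma=1$ in each of the following cases:*

- *(a) $\alpha s>1$;*
- *(b) $m=0$;*
- *(c) $f(x,u)=u$, $U$ is the closed Euclidean unit ball, $q=1$ and $s=2$.*

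*(iii) In cases (a)–(c), suppose also that Assumption 3.2 holds. Then every optimal control from a point of $K$ has a multiplier with $\lambda=1$ and $\sum_i\theta_i([0,T])\le C$.*

**Remark 5.1.** For smooth constraints, the best exponent valid under Assumption 3.1 is $1$ if $\alpha>1/2$ and $\alpha$ if $\alpha\le1/2$. Indeed, the constraint in Theorem 5.1 is a polynomial when $s=2$. The exponent thus jumps from $1$ to $1/2$ at $\alpha=1/2$.

**Remark 5.2.** For any $\alpha\in(0,1)$, Theorem 5.1(i) applies with $s$ close to $1$. After $G$ is modified outside the reachable set to make its gradient bounded, the example satisfies the hypotheses of [1]. It also satisfies the nondegeneracy condition $\nabla G\neq0$ of [1, Remark 5.3]. Hence those conditions do not imply normality at any fractional order, even with local controllability and a free terminal state.

## 6. Examples: Proof of Theorem 5.1

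The assumptions are immediate, since $0\in\operatorname{int}U$ and $\partial G/\partial x_n=-1$. The forbidden region is a hill with its summit at $(0,1)$. Every trajectory satisfies
$$X_n(t)\le X_n(0)+t^\alpha .\tag{6.1}$$
Equality at $t=1$ forces $u_n=\Gamma(1+\alpha)$ almost everywhere. To reach the summit from height zero, a trajectory must therefore keep a horizontal distance at least $(1-t^\alpha)^{1/s}$ from it. This requires an unbounded ordinary derivative, but it can be done with a bounded Caputo derivative.

### 6.1. The planar example

Let $\alpha s<1$ and $y(t)=-b(1-t)_+^{1/s}$ for $t\ge0$. By (F.3), $y=-b+I^\alpha[v]$, where
$$v(t)=\frac b{s\Gamma(1-\alpha)}\int_0^{t_*}(t-r)^{-\alpha}(1-r)^{1/s-1}dr,\qquad t_*=\min\{t,1\}.$$
The integrand is at most $(t_*-r)^{1/s-\alpha-1}$. Hence
$$0\le v\le M_0:=\frac2{(1-\alpha s)\Gamma(1-\alpha)}.$$
Take $M\ge2M_0+1$.

*The value at $(-b,0)$.* By (6.1), a feasible trajectory has $|X_1(t)|^s\ge1-t^\alpha>0$ for $t<1$. Thus $X_1<0$ on $[0,1)$, and its cost is nonnegative. The trajectory $(y(t),t^\alpha)$ has cost zero. It is feasible because
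$$|y(t)|^s=b^s(1-t)>1-t^\alpha,\qquad0\le t<1.\tag{6.2}$$
So $V(-b,0)=0$, and the infimum is attained.

*The value at $(-b,\varepsilon)$.* Set
$$X_1(t)=y\Big(\frac t{1-\varepsilon}\Big)+(t-1+\varepsilon)_+^\alpha,\qquad X_2(t)=\varepsilon+t^\alpha .$$
By (F.4), the first control is bounded by $(1-\varepsilon)^{-\alpha}M_0+\Gamma(1+\alpha)\le M$. For $t\le1-\varepsilon$, we have $|X_1|^s\ge1-\varepsilon-t\ge1-X_2$. For $t\ge1-\varepsilon$, we have $X_2\ge1$. The trajectory is therefore feasible, and its cost is $-\varepsilon^\alpha$.

*The multipliers.* Let $(\bar X,\bar u)$ be any optimal pair from $(-b,0)$. Then $\bar X_1(1)=0$, so $\bar X_2(1)\ge1$, and hence $\bar X_2(t)=t^\alpha$.

Let $(\lambda,\theta)$ be a multiplier. The first component of $\mu$ is
$$d\mu_1=-\lambda\delta_1+s|\bar X_1|^{s-1}d\theta .$$
The minimum condition gives $p_1\bar u_1=-M|p_1|$. Apply (3.2) to $Z=(y-\bar X_1,0)$, which vanishes at $t=1$:
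$$(M-M_0)\int_0^1|p_1|\,dt\le\int_0^1p_1(v-\bar u_1)\,dt=\int_{[0,1)}s|\bar X_1|^{s-1}(y-\bar X_1)\,d\theta .$$
At a contact time $t<1$, we have $\bar X_1(t)=-(1-t^\alpha)^{1/s}$. The last integrand is then strictly negative by (6.2). It follows that $\theta([0,1))=0$ and $p_1=0$.

Since $\bar X_1(1)=0$, we now have $\mu_1=-\lambda\delta_1$. Equation (3.1) becomes
$$0=p_1(t)=-\lambda(1-t)^{\alpha-1}/\Gamma(\alpha),$$
so $\lambda=0$. Conversely, $(0,\delta_1)$ gives $p(t)=(0,-(1-t)^{\alpha-1}/\Gamma(\alpha))$, which satisfies the minimum condition. This proves (i).

### 6.2. The critical example

Let $\alpha s=1$. We approach the summit along a spiral. Identify $\mathbb R^2$ with $\mathbb C$, and put $z(t)=2(1-t)^{\alpha+\mathrm i}$, with $z(1)=0$. This function is absolutely continuous. The substitution $1-r=(1-t)y$ gives
$$I^{1-\alpha}[z'](t)=-\frac{2(\alpha+\mathrm i)(1-t)^{\mathrm i}}{\Gamma(1-\alpha)}\int_1^{1/(1-t)}(y-1)^{-\alpha}y^{\alpha-1+\mathrm i}\,dy .$$
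The integrand is integrable near $1$ and equals $y^{-1+\mathrm i}+O(y^{-2})$ at infinity. Since $y^{-1+\mathrm i}$ has a bounded primitive, this control is bounded. Choose $M$ above its bound.

The trajectory $(z(t),t^\alpha)$ is feasible, since $|z(t)|^s=2^s(1-t)\ge1-t^\alpha$. Its cost is zero, so $V(2,0,0)=0$. From $(2,0,-\varepsilon)$, inequality (6.1) gives $X_3(1)\le1-\varepsilon$. Every feasible trajectory then has cost at least $\varepsilon^{1/s}=\varepsilon^\alpha$. This proves (ii). $\square$

## 7. Proof of Theorem 5.2

### 7.1. Relaxed controls and inward directions

A *relaxed control* is a finite mixture $\nu_t=\sum_ja_j(t)\delta_{u_j(t)}$, where the $u_j$ are controls and the $a_j\ge0$ are measurable with sum one. We extend $f$ and $l$ linearly in $\nu$, and define $J$ and $\Delta$ accordingly. A relaxed control together with its trajectory is called a *process*. By Lemma A.1, ordinary controls approximate any process in the uniform norm and in cost.

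Fix a closed ball $B$ containing every point within $\|f\|_\infty T^\alpha/\Gamma(1+\alpha)$ of $K$. All trajectories from $K$ stay in $B$ and are uniformly $\alpha$-Hölder. Constants $C$ depend only on the data and $K$. Constants $C_\delta$ may also depend on a parameter $\delta$.

At each point, finitely many velocities already contain zero in the interior of their convex hull, and this persists nearby. By compactness, there are $\rho>0$ and $u^1,\dots,u^N\in U$ with
$$\{b:|b|\le\rho\}\subset\operatorname{conv}\{f(x,u^1),\dots,f(x,u^N)\},\qquad x\in B.\tag{7.1}$$

Next, for each $x\in B$ with $G(x)\le0$, choose $v_x$ such that $\nabla G_i(x)\cdot v_x\le-3$ for all active $i$. In a neighborhood of $x$, these products are at most $-2$, and the other constraints stay below a negative constant. A finite partition of unity gives $d>0$ and a continuous field $v$ on $B$ such that
$$\nabla G_i(x)\cdot v(x)\le-2\quad\text{whenever }G(x)\le d\text{ and }G_i(x)\ge-d .$$
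After decreasing $d$ and multiplying $v$ by a cutoff, we may assume that $v=0$ on $K$.

Let $X$ be a trajectory from $K$ with $G(X)\le d$. Let $h$ be the piecewise linear interpolant of $v(X(\cdot))$ on a uniform grid of mesh $d_1$. By equicontinuity, $d_1$ can be chosen independently of $X$ so that
$$\nabla G_i(X(t'))\cdot h(t)\le-1\quad\text{if }|t-t'|\le d_1\text{ and }G_i(X(t'))\ge-d.\tag{7.2}$$
We have $h(0)=0$, and $h$ and $h'$ are bounded independently of $X$. By (F.3), there is a constant $C_1>0$, also independent of $X$, such that
$$h=I^\alpha[g],\qquad|g|+L|h|\le C_1.\tag{7.3}$$

Finally, we measure the roughness of $X$ near the final time. For $R,\delta>0$, put
$$O_X(R)=\operatorname{diam}X([T-R,T]),\qquad\Lambda_\delta(X)=\frac1\delta\int_0^\infty O_X\big((2+y)\delta\big)^s\frac{y^{-\alpha}}{(1+y)^2}\,dy .$$
For fixed $\delta$, the functional $\Lambda_\delta$ is continuous in the uniform norm. Since $O_X(R)\le CR^\alpha$ and $\alpha(s-1)<1$,
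$$\Lambda_\delta(X)\le C\delta^{\alpha s-1}.\tag{7.4}$$

### 7.2. Correction of a trajectory

**Lemma 7.1.** *There are $c,C>0$, and for each $\delta\in[0,T/2]$ there are $\eta_\delta,C_\delta>0$, with the following property. Let $0<\eta\le\eta_\delta$ and $0\le\varepsilon\le d$. Let $(X,\nu)$ be a process from $x\in K$ with $G(X)\le\varepsilon$. Then there is a process $(W,\tilde\nu)$ from $x$ whose running cost differs from that of $(X,\nu)$ by at most $C_\delta\eta$, and*
$$\|W-X\|_\infty\le C_\delta\eta^\alpha,\qquad G(W(t))\le\varepsilon-c\eta\quad(t\le T-\delta).\tag{7.5}$$
*If $\delta>0$, then also $|W(T)-X(T)|\le C_\delta\eta$, and*
$$G(W(t))\le\varepsilon-c\eta+C\eta\big(\Lambda_\delta(X)+L\delta^{2\alpha-1}\big)\quad(t>T-\delta).\tag{7.6}$$

*Proof.* **Step 1: Change of time.** Put $\zeta=1-\eta$ and $t_1=T-\delta$. Let $\kappa=1$ if $\delta=0$, and let $\kappa=1+\eta T/(\zeta\delta)$ otherwise. With $\psi$ as in Lemma 4.1, set
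$$\varphi=\zeta\psi,\qquad P=X\circ\varphi,\qquad Y=x+\zeta^\alpha I^\alpha[f(P,\nu_\varphi)].$$
Take $\eta\le1/2$ and $\eta T\le d_1$. If $\delta>0$, take also $\eta T\le\delta$. Then
$$0\le t-\varphi(t)\le\eta T,\qquad|\varphi'-1|\le C_\delta\eta,\tag{7.7}$$
and $\varphi(T)=T$ when $\delta>0$.

By (F.4), Lemma 4.1 applies to $Z=X(\zeta\,\cdot)$ on $[0,T/\zeta]$. Thus $Y=P$ on $[0,t_1]$. For $t=t_1+\tau$ with $0<\tau\le\delta$,
$$Y(t)-P(t)=\int_0^\infty\big(X_y-P(t)\big)k_\kappa(y)\,dy,\qquad X_y:=X\big(\zeta(t_1-\tau y)\big).$$
Both $\zeta(t_1-\tau y)$ and $\varphi(t)$ lie in $[T-(2+y)\delta,T]$. Together with (4.2), this gives
$$|X_y-P(t)|\le O_X((2+y)\delta),\qquad k_\kappa(y)\le\frac{C\eta}\delta\,\frac{y^{-\alpha}}{(1+y)^2}.$$
In particular,
$$|Y(t)-P(t)|\le C\eta\delta^{\alpha-1},\qquad t>t_1.\tag{7.8}$$

The effect on the constraints is smaller than (7.8) suggests. Taylor's formula and $G_i(X_y)\le\varepsilon$ give
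$$\nabla G_i(P)\cdot(X_y-P)\le\varepsilon-G_i(P)+C|X_y-P|^s .$$
Integrate against $k_\kappa$. This kernel is nonnegative with mass at most one, and $\varepsilon-G_i(P)\ge0$. Hence
$$G_i(P)+\nabla G_i(P)\cdot(Y-P)\le\varepsilon+C\eta\Lambda_\delta(X),\qquad t>t_1.\tag{7.9}$$
For $t\le t_1$, the left side is at most $\varepsilon$.

**Step 2: Inward push.** Put $c=\alpha\rho/(2C_1)$ and $Q=P+2c\eta h$, and define
$$b=\frac{2c\eta g+\zeta^\alpha\big(f(P,\nu_\varphi)-f(Q,\nu_\varphi)\big)}{1-\zeta^\alpha}.$$
Since $1-\zeta^\alpha\ge\alpha\eta$, (7.3) gives $|b|\le\rho$. Let $W$ solve
$$W=x+I^\alpha\big[\zeta^\alpha f(W,\nu_\varphi)+(1-\zeta^\alpha)b\big].$$
As $\rho\le\|f\|_\infty$, the function $W$ stays in $B$. By (7.1) and measurable selection, $b(t)=\sum_ja_j(t)f(W(t),u^j)$ with measurable convex weights. So $W$ is the trajectory of
$$\tilde\nu=\zeta^\alpha\nu_\varphi+(1-\zeta^\alpha)\sum_ja_j\delta_{u^j}.$$

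The definition of $b$ gives
$$W=Y+2c\eta h+E,\qquad E=\zeta^\alpha I^\alpha[f(W,\nu_\varphi)-f(Q,\nu_\varphi)].$$
Since $W-Q=Y-P+E$, we have $|E|\le LI^\alpha[|Y-P|]+LI^\alpha[|E|]$. The function $Y-P$ vanishes outside the last interval of length $\delta$. Thus (7.8) and (F.2) give
$$E=0\ \text{ on }[0,t_1],\qquad|E|\le CL\eta\delta^{2\alpha-1}\ \text{ on }(t_1,T].\tag{7.10}$$
Consequently $\|W-P\|_\infty\le C_\delta\eta$. With (7.7), this proves the bound on $\|W-X\|_\infty$. For $\delta>0$ it also proves the endpoint bound, because $P(T)=X(T)$.

**Step 3: Constraints.** If $G_i(P(t))<-d$, then $G_i(W(t))\le-d+C_\delta\eta\le-c\eta$ for small $\eta$. Otherwise (7.2) applies with $t'=\varphi(t)$, and Taylor's formula gives
$$G_i(W)\le G_i(P)+\nabla G_i(P)\cdot(Y-P)-2c\eta+C|E|+C_\delta\eta^s .$$
Since $s>1$, we can choose $\eta_\delta$ so that the last term is at most $c\eta$. Now (7.9) and (7.10) prove the constraint bounds in (7.5) and (7.6).

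**Step 4: Running cost.** The weight $\omega$ is bounded and nonincreasing. By (7.7), $\int_0^T|\omega-\omega\circ\varphi|\,dt\le C\eta$. Since $l$ is bounded and Lipschitz in $(t,x)$,
$$\int_0^T\omega\,l(t,W,\tilde\nu)\,dt=\int_0^T\omega(\varphi)\,l(\varphi,X\circ\varphi,\nu_\varphi)\,\varphi'\,dt+O(C_\delta\eta).$$
The last integral is the running cost of $(X,\nu)$ over $[0,\varphi(T)]$. The remaining interval has length at most $\eta T$. $\square$

### 7.3. Proof of Theorem 5.2(i), and of (ii) in cases (a) and (b)

It suffices to prove the following statement.

**(R$_\gamma$)** There are $\varepsilon_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every process from $x\in K$ with $G(X)\le\varepsilon$ can be replaced by a strictly feasible process from $x$, at an extra cost of at most $C\varepsilon^\gamma$.

Indeed, the constant trajectory $x$ belongs to a strictly feasible process by (7.1). Lemma A.1 then gives a feasible ordinary control. Since costs are uniformly bounded, $V$ is bounded on $K$. Statement (R$_\gamma$) and Lemma A.1 give
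$$V(x)\le J(x,\nu)+C\Delta(x,\nu)^\gamma\tag{7.11}$$
for every relaxed control with $\Delta\le\varepsilon_0$; if $\Delta=0$, let $\varepsilon\downarrow0$. For $\Delta>\varepsilon_0$, the same inequality holds after increasing $C$.

Now let $u$ be feasible from $x'\in K$. By (F.2), both $\Delta(x,u)$ and $|J(x,u)-J(x',u)|$ are at most $C|x-x'|$. Insert these bounds in (7.11), take the infimum over $u$, and exchange $x$ and $x'$. This proves (5.1).

To prove (R$_\alpha$), apply Lemma 7.1 with $\delta=0$ and $\eta=4\varepsilon/c$. The running cost changes by $O(\varepsilon)$ and the terminal cost by $O(\varepsilon^\alpha)$. If $m=0$, this gives (R$_1$).

Suppose that $\alpha s>1$. Then also $2\alpha>1$. By (7.4), we can fix $\delta>0$, independently of $X$, so that the last term in (7.6) is at most $c\eta/2$. Taking $\eta=4\varepsilon/c$ gives $G(W)\le-\varepsilon$ on $[0,T]$, at an extra cost $O(\varepsilon)$. This is (R$_1$).

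### 7.4. Proof of Theorem 5.2(ii) in case (c)

Here $L=0$ and $s=2$. By (F.1), the trajectories from $K$ form a compact subset of $C([0,T];\mathbb R^n)$.

Fix a feasible trajectory $X^*=x^*+I^\alpha[u^*]$. We claim that it has a neighborhood $\mathcal N$ with the following property. For all sufficiently small $\eta$, every process with $X\in\mathcal N$ and $G(X)\le\varepsilon\le d$ can be replaced by one with $G\le\varepsilon-c\eta/2$, at an extra cost $O(\eta)$. The constants may depend on $X^*$.

Finitely many such neighborhoods cover the feasible trajectories. By compactness, they also cover all trajectories with sufficiently small violation. So the claim, with $\eta=4\varepsilon/c$, implies (R$_1$).

If $G(X^*(T))<0$, choose $\delta>0$ with $G(X^*)<0$ on $[T-\delta,T]$. For small $\mathcal N$ and $\eta$, the claim follows from Lemma 7.1 and the first bound in (7.5).

Suppose now that $G(X^*(T))=0$. Write $\nabla G(X^*(T))=-ae$ with $a>0$ and $|e|=1$. Let $L_G$ be a Lipschitz constant of $\nabla G$ on $B$. For $|u|\le1$, we have $e\cdot(e-u)\ge|e-u|^2/2$. Hence, for $0<R\le T$ and $t\in[T-R,T]$,
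$$\nabla G(X^*(t))\cdot(e-u)\le-\frac a2|e-u|^2+L_GO_{X^*}(R)|e-u|.\tag{7.12}$$
Define
$$S_R=\{r\in[T-R,T]:a|e-u^*(r)|>2L_GO_{X^*}(R)\}.$$

*Case 1: Some $S=S_R$ has positive measure.* By (7.12), the continuous function
$$\chi(t)=\nabla G(X^*(t))\cdot I^\alpha[\mathbb 1_S(e-u^*)](t)$$
is nonpositive on $[0,T]$, and $\chi(T)<0$. Choose $\delta>0$ with $\chi\le\chi(T)/2$ on $[T-\delta,T]$. Then choose $D$ with $D|\chi(T)|/2\ge C\sup_X\Lambda_\delta(X)$, where $C$ is the constant in (7.6).

Take $(W,\tilde\nu)$ from Lemma 7.1, and let $u_W$ be the mean of $\tilde\nu$. On $S$, replace $\tilde\nu$ by $(1-D\eta)\tilde\nu+D\eta\delta_e$. This changes the cost by $O(\eta)$, and the new trajectory is
$$W'=W+D\eta I^\alpha[\mathbb 1_S(e-u_W)].$$
As $X\to X^*$ and $\eta\to0$, we have $W\to X^*$ uniformly. Weak-$*$ compactness and injectivity of $I^\alpha$ imply that $u_W\to u^*$ weak-$*$. By (F.1),
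$$G(W')=G(W)+D\eta\big(\chi+o(1)\big)$$
uniformly in time. Shrink $\mathcal N$ and the range of $\eta$ until $D|o(1)|\le c/2$. The claim follows from (7.5), (7.6) and the choice of $D$.

*Case 2: Every $S_R$ is null.* Using dyadic values of $R$, we get
$$|u^*(t)-e|\le C\,O_{X^*}(2(T-t))\quad\text{for almost every }t.$$
Suppose that $O_{X^*}(R)\le CR^\gamma$ with $0\le\gamma<1-\alpha$. Write
$$X^*(t)=x^*+\frac{t^\alpha}{\Gamma(1+\alpha)}\,e+I^\alpha[u^*-e](t).$$
For $R\le T/2$, it follows that
$$|X^*(T)-X^*(T-R)|\le CR+C\int_0^Rr^{\alpha-1+\gamma}dr+C\int_R^\infty\big((r-R)^{\alpha-1}-r^{\alpha-1}\big)r^\gamma dr\le CR^{\alpha+\gamma}.$$
Thus the exponent improves from $\gamma$ to $\gamma+\alpha$. Since $O_{X^*}$ is bounded, the exponent may also be lowered freely. Finitely many steps therefore give $O_{X^*}(R)\le C_\gamma R^\gamma$ for every $\gamma\in(0,1)$.

Choose $\gamma$ with $1<2\gamma<1+\alpha$. Then $\Lambda_\delta(X^*)\le C\delta^{2\gamma-1}\to0$ as $\delta\downarrow0$. Fix $\delta$, and then $\mathcal N$, so that the last term in (7.6) is at most $c\eta/2$ for $X\in\mathcal N$. This proves the claim.

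### 7.5. Proof of Theorem 5.2(iii): Normality

Let $(\bar X,\bar u)$ be optimal from $x\in K$. For a relaxed control $\nu$, define
$$Z_\nu=I^\alpha[AZ_\nu+f(\bar X,\nu)-f(\bar X,\bar u)],$$
$$j(\nu)=\int_0^T\omega\big(\nabla_xl(t,\bar X,\bar u)\cdot Z_\nu+l(t,\bar X,\nu)-l(t,\bar X,\bar u)\big)dt+\nabla m(\bar X(T))\cdot Z_\nu(T).$$
Let $C$ be the constant in (7.11) for $\gamma=1$. Let $\Theta$ consist of the tuples of nonnegative measures $\theta_i$, carried by the respective contact sets, with total mass at most $C$. This set is convex and weak-$*$ compact. Put
$$\Phi(\nu,\theta)=j(\nu)+\sum_i\int\nabla G_i(\bar X)\cdot Z_\nu\,d\theta_i .$$

Apply (7.11) to $(1-\sigma)\delta_{\bar u}+\sigma\nu$. Subtract $V(x)=J(x,\bar u)$, divide by $\sigma$, and let $\sigma\downarrow0$. Lemma A.2 gives
$$\max_{\theta\in\Theta}\Phi(\nu,\theta)\ge0\quad\text{for every }\nu.$$

The relaxed controls form a convex set. The function $\Phi$ is affine in each variable and continuous in the variable $\theta$, which ranges over a compact convex set. Under these conditions, the minimax theorem [16] states that $\max_\theta\inf_\nu\Phi=\inf_\nu\max_\theta\Phi$. Hence a single $\theta\in\Theta$ satisfies $\Phi(\nu,\theta)\ge0$ for all $\nu$.

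Define $p$ by (3.1) with this $\theta$ and $\lambda=1$. By (3.2), every control $u$ satisfies
$$\int_0^T\big(H(t,u(t))-H(t,\bar u(t))\big)dt\ge0 .$$
Let $u$ equal a fixed element of a countable dense subset of $U$ on an arbitrary measurable set, and equal $\bar u$ elsewhere. Since $H$ is continuous in $u$, the pointwise minimum condition follows. $\square$

## 8. Conclusions

For autonomous, locally controllable Caputo problems satisfying Assumption 3.1, we determined the best general Hölder exponent of the value function on the strictly feasible set. It is $1$ when $\alpha s>1$ and $\alpha$ otherwise. For differentiable data, the maximum principle of [1] can be put in normal form when $\alpha s>1$, and in general it cannot when $\alpha s<1$.

Two questions on the critical line remain open. Our critical example has a nonsmooth terminal cost, so it does not decide whether normal multipliers always exist when $\alpha s=1$. It also uses three dimensions, so it does not decide whether the value function is Lipschitz in the planar critical case. Terminal state constraints and initial states on the boundary were not treated.

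## Appendix

### A. Relaxation and variational analysis

**Lemma A.1.** *Let Assumption 3.1(1) hold. For every process $(X,\nu)$ from $x$, there are ordinary controls $u^{(k)}$ whose trajectories from $x$ converge uniformly to $X$, and whose costs converge to $J(x,\nu)$.*

*Proof.* Write $\nu=\sum_ja_j\delta_{u_j}$. Divide $[0,T]$ into $k$ equal intervals. Divide each such interval $I$ into subintervals of lengths $\int_Ia_j\,dt$, and set $u^{(k)}=u_j$ on the $j$-th one.

The indicator of the union of the $j$-th subintervals converges weak-$*$ to $a_j$. Hence $f(X,u^{(k)})\to f(X,\nu)$ and $l(\cdot,X,u^{(k)})\to l(\cdot,X,\nu)$ weak-$*$. Uniform convergence of the trajectories follows from (F.1) and (F.2). The costs then converge because $l$ and $m$ are locally Lipschitz in the state. $\square$

**Lemma A.2.** *In the setting of Section 7.5, let $\nu^\sigma=(1-\sigma)\delta_{\bar u}+\sigma\nu$. As $\sigma\downarrow0$,*
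$$J(x,\nu^\sigma)=J(x,\bar u)+\sigma j(\nu)+o(\sigma),$$
$$\Delta(x,\nu^\sigma)\le\sigma\max\Big(\{0\}\cup\{\nabla G_i(\bar X(t))\cdot Z_\nu(t):G_i(\bar X(t))=0\}\Big)+o(\sigma).$$

*Proof.* Let $X^\sigma$ be the trajectory of $\nu^\sigma$. By (F.2), the quotients $Z^\sigma=(X^\sigma-\bar X)/\sigma$ are uniformly bounded. They satisfy
$$Z^\sigma=I^\alpha[AZ^\sigma+f(\bar X,\nu)-f(\bar X,\bar u)+r_\sigma],$$
where $r_\sigma$ is uniformly bounded and tends to zero pointwise. By (F.1) and (F.2), $Z^\sigma\to Z_\nu$ uniformly. Dominated convergence gives the expansion of $J$.

Finally,
$$G_i(X^\sigma(t))=G_i(\bar X(t))+\sigma\nabla G_i(\bar X(t))\cdot Z_\nu(t)+o(\sigma)$$
uniformly in $(i,t)$. The first term on the right is nonpositive. Moreover, pairs $(i,t)$ at which the left side is positive can accumulate, as $\sigma\downarrow0$, only where $G_i(\bar X(t))=0$. This proves the bound on $\Delta$. $\square$
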